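\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo,titlesec}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\titleformat{\section}[block]{\normalfont\scshape\large\filcenter}{\thesection}{1em}{}
\titleformat{\subsection}{\normalfont\scshape\large}{\thesubsection}{1em}{}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{\textsc{Remark}}

\title{\textsc{A lower bound for strategy-proof assignment rules with probabilistic endowments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n\geq 4$ agents with strict preferences over $n$ objects, whose initial endowment is an arbitrary bi-stochastic matrix. We ask how close to individual rationality a rule can come if it is \emph{SD-strategy-proof} and \emph{SD-pair efficient}, the weak efficiency notion of \citet{donthu2025}.

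Our main result is a lower bound that does not depend on $n$. Suppose that such a rule on the unrestricted domain never falls short of an agent's endowment by more than $\delta$ on any upper contour set. Then no object has two owners with shares above $300\delta$, and all but at most two objects have an owner with a share of at least $1-603\delta$. Consequently, rounding the endowment and running Top Trading Cycles minimizes the shortfall up to an absolute constant factor whenever the three most divided objects are comparably divided. Setting $\delta=0$ shows that the three exact axioms are compatible only if the endowment is deterministic, which answers the questions left open by \citet{donthu2025}.

Our second result concerns the uniform endowment. On every \emph{free triple at the top} domain, SD-pair efficiency and SD-individual rationality are compatible with incentive constraints for the top object, but not with incentive constraints for both the top object and the top two objects.
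\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Description and motivation of the problem}

A set of indivisible objects is to be reassigned among equally many agents, each of whom has an initial claim. When every agent owns one object outright, the Top Trading Cycles (TTC) rule of \citet{shapley1974} is efficient, individually rational, and strategy-proof. It is the only deterministic rule with these properties \citep{ma1994}, even if efficiency is required only for pairs of agents \citep{ekici2024}.

\citet{donthu2025} take this problem to rules that randomize. They introduce SD-pair efficiency, which excludes only improving exchanges of probability between two agents. They also restrict the incentive constraints to the top-ranked object, and work on domains in which only the first two or three ranks are free. The one assumption they keep throughout is that the endowment is deterministic. They close by asking whether the known impossibility for a uniform endowment extends to every strictly probabilistic endowment, which endowments admit a rule if it does not, and whether pair efficiency restores existence.

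These questions have a quantitative side. A designer who faces shared ownership can always give each object to its main owner and run TTC. This preserves efficiency and incentives, and sacrifices the minority claims. An impossibility theorem says that some claim must be violated, but it leaves open that a better rule violates claims only negligibly. This is a real possibility in a large market, where a loss might be spread over many agents. We therefore ask for the smallest violation of individual rationality that an SD-pair efficient and SD-strategy-proof rule can achieve, as a function of the endowment.

\subsection{Contribution of the Paper}

We call a rule $\delta$-individually rational if, for each upper contour set, it gives each agent at least her endowed probability less $\delta$. Let $\delta^*(E)$ be the infimum of the values of $\delta$ that SD-pair efficient and SD-strategy-proof rules on the unrestricted domain can achieve for the endowment $E$. For each object, consider the share \emph{not} held by its largest owner, and list these numbers as $\kappa_1\geq\kappa_2\geq\cdots\geq\kappa_n$. Let $\sigma$ be the largest share held by the second-largest owner of any object. Theorem \ref{thm:main} shows that, for every $n\geq4$ and every $E$,
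\[
\max\Big\{\frac{\sigma}{300},\ \frac{\kappa_3}{603}\Big\}\ \leq\ \delta^*(E)\ \leq\ 2\kappa_1 .
\]
The upper bound is obtained by rounding. The lower bound is our main contribution. Its constants depend neither on $n$ nor on $E$, so a large market does not dilute the conflict. The two bounds have the same order whenever $\kappa_3$ is comparable to $\kappa_1$, and whenever each object has a bounded number of owners (Corollary \ref{cor:tight}). They do not have the same order for every endowment; Section \ref{sec:future} describes the remaining case.

Since $\sigma>0$ for every non-deterministic endowment, the case $\delta=0$ settles the questions above. With four or more agents, only deterministic endowments admit a rule satisfying the three axioms, whichever of the two SD-efficiency notions is used (Corollary \ref{cor:exact}).

Theorem \ref{thm:ftt} turns to the weak incentive constraints and small domains of \citet{donthu2025}. For the uniform endowment, their top-strategy-proofness is compatible with efficiency and individual rationality. We show that, for every $n\geq4$ and on every free triple at the top domain, adding the constraint for the top two objects destroys this compatibility.

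\subsection{Related Literature}

The closest results are exact impossibilities for particular endowments. \citet{athanassoglou2011} show that SD-Pareto efficiency, SD-individual rationality, and SD-strategy-proofness conflict in a four-agent market with a uniform endowment. \citet{nesterov2017} establishes the incompatibility of SD-Pareto efficiency and SD-strategy-proofness with the equal division lower bound. \citet{aziz2015} needs only weak SD-strategy-proofness, for a particular five-agent endowment. Theorem \ref{thm:main} covers every endowment, uses pair efficiency, and bounds the size of the violation. It does not cover weak SD-strategy-proofness.

A parallel literature replaces individual rationality by equal treatment of equals, beginning with \citet{bogomolnaia2001} and including \citet{martini2016}. Our four-agent argument (Lemma \ref{lem:four}) belongs to this tradition, although it has no symmetry axiom to work with. \citet{liu2019} derive an equal-treatment impossibility from three preferences that differ locally in three objects, and the proof of Theorem \ref{thm:ftt} uses preferences of that kind. \citet{basteck2026} give sharp bounds on the waste of strategy-proof rules under equal-treatment requirements, in a model with outside options. For deterministic endowments and rules, \citet{goel2025} identify the domains on which the characterizations of TTC survive.

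Two of our tools are borrowed. We use strategy-proofness only through the invariance of the probabilities of common upper contour sets; see \citet{mennle2021}. We also take alternating sums over a cube of profiles, a device that \citet{walker1980} used to study budget balance. Here the supply of objects plays the role of the budget. None of our proofs relies on a uniqueness theorem for TTC.

Section \ref{sec:prelim} sets up the model, and Section \ref{sec:ttc} gives two benchmarks built from TTC. Sections \ref{sec:main} and \ref{sec:top} present the two theorems. Section \ref{sec:future} lists what remains open. The theorems are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\ldots,n\}$ be the set of agents and $X$ a set of $n$ objects. A preference is a linear order on $X$. The set of all preferences, $\mathcal P$, is the unrestricted domain, and a domain is a subset $\mathcal D\subseteq\mathcal P$. We write $abc\cdots$ for a preference that ranks $a$, $b$, $c$ first, second, and third. The upper contour set of rank $k$ of a preference consists of its $k$ best objects. For a real number $u$, we write $u_+=\max\{u,0\}$.

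\subsection{Probabilistic assignment rules and their properties}

A probabilistic assignment is a bi-stochastic matrix $A=(A_{ix})_{i\in N,x\in X}$. It is deterministic if it is a permutation matrix. For $S\subseteq X$, let $A_{iS}=\sum_{x\in S}A_{ix}$. We abbreviate $A_{i\{a,b\}}$ to $A_{i,ab}$, and similarly for three objects. Agent $i$ \emph{holds} $x$ if $A_{ix}>0$. She weakly SD-prefers $A$ to $A'$ if $A_{iU}\geq A'_{iU}$ for each of her upper contour sets $U$, and strictly so if some inequality is strict.

The \textbf{initial endowment} is a fixed probabilistic assignment $E$, and the owners of an object are the agents who hold it in $E$. A \textbf{probabilistic assignment rule} (PAR) on $\mathcal D$ maps each profile $P_N\in\mathcal D^n$ to a probabilistic assignment $\varphi(P_N)$.

\begin{definition}[Efficiency]
An assignment is \textbf{SD-Pareto efficient} at $P_N$ if no other assignment is weakly SD-preferred by all agents and strictly SD-preferred by some agent. It is \textbf{SD-pair efficient} if no such improvement exists that changes only two rows. It is \textbf{ex post Pareto efficient} if it is a convex combination of Pareto efficient deterministic assignments. A PAR has one of these properties if its outcome has it at every profile.
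\end{definition}

\begin{definition}[Strategy-proofness]
A PAR $\varphi$ on $\mathcal D$ is \textbf{strategy-proof at rank $k$} if
\[
\varphi_{iU}(P_N)\geq\varphi_{iU}(P_i',P_{-i})
\]
for all $P_N\in\mathcal D^n$, $i\in N$, and $P_i'\in\mathcal D$, where $U$ is the upper contour set of rank $k$ of $P_i$. It is \textbf{SD-strategy-proof} if this holds at every rank, \textbf{SD-top-strategy-proof} if it holds at rank 1, and \textbf{SD-top-two-strategy-proof} if it holds at ranks 1 and 2.
\end{definition}

\begin{definition}[Approximate individual rationality]
Let $\delta\geq0$. A PAR $\varphi$ is \textbf{$\delta$-individually rational} if $\varphi_{iU}(P_N)\geq E_{iU}-\delta$ for every profile $P_N$, every agent $i$, and every upper contour set $U$ of $P_i$. It is \textbf{SD-individually rational} if this holds with $\delta=0$.
\end{definition}

Equivalently, $\delta$-individual rationality says that an agent with utilities in $[0,1]$ never loses more than $\delta$ in expected utility by taking part. We let $\delta^*(E)$ be the infimum of those $\delta$ for which some SD-pair efficient and SD-strategy-proof PAR on $\mathcal P$ is $\delta$-individually rational.

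\subsection{How divided is an endowment?}

For $x\in X$, let $\kappa(x)=1-\max_iE_{ix}$, and let $\sigma(x)$ be the second-largest entry of column $x$ of $E$, counted with multiplicity. Thus $\sigma(x)\leq\kappa(x)$. Let $\kappa_1\geq\cdots\geq\kappa_n$ be the numbers $\kappa(x)$ in decreasing order, and let $\sigma=\max_x\sigma(x)$. Each of $\sigma$ and $\kappa_1$ is zero if and only if $E$ is deterministic.

\section{Top Trading Cycles (TTC) Rule}\label{sec:ttc}

TTC starts from a deterministic endowment. Each remaining agent points to the owner of her best remaining object. The agents on a cycle receive the objects they point to and leave, and the step is repeated. The resulting rule is individually rational and Pareto efficient \citep{shapley1974}, and strategy-proof \citep{roth1982}. Viewed as a PAR, it is SD-Pareto efficient and SD-strategy-proof.

There are two simple ways to apply TTC to a probabilistic endowment: one can round the endowment, or one can draw from it.

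\begin{proposition}\label{prop:ttc}
Let $E$ be any endowment.
\begin{enumerate}[(i)]
\item TTC from a suitable deterministic endowment is $2\kappa_1$-individually rational for $E$. If $\kappa_1<1/2$, it is $\kappa_1$-individually rational.
\item Some PAR on $\mathcal P$ is ex post Pareto efficient, SD-individually rational, and SD-strategy-proof. If $n\leq3$, it is also SD-Pareto efficient.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $\kappa_1\geq1/2$, every rule is $2\kappa_1$-individually rational. Otherwise, distinct objects have distinct largest owners. Run TTC after giving each object to its largest owner, and let $x_i$ be the object given to $i$. An upper contour set $U$ that contains $x_i$ receives probability one. If $x_i\notin U$, then $E_{iU}\leq1-E_{ix_i}\leq\kappa_1$.

(ii) Write $E$ as a convex combination of permutation matrices \citep{birkhoff1946}, and average the corresponding TTC rules with the same weights. The three properties are preserved by averaging. For $n\leq3$, every ex post Pareto efficient assignment is SD-Pareto efficient \citep[Lemma 2]{bogomolnaia2001}.
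\end{proof}

\section{Results under SD-strategy-proofness}\label{sec:main}

\subsection{Results under approximate individual rationality}

Our main theorem says that an endowment which can be approximately respected must be close to deterministic, except possibly for two objects.

\begin{theorem}\label{thm:main}
Let $n\geq4$ and let $E$ be any endowment. Suppose that a PAR on $\mathcal P$ is SD-pair efficient, SD-strategy-proof, and $\delta$-individually rational. Then
\[
\text{\rm(i)}\quad\sigma\leq300\,\delta\qquad\text{and}\qquad\text{\rm(ii)}\quad\kappa_3\leq603\,\delta .
\]
Consequently, $\max\{\sigma/300,\ \kappa_3/603\}\leq\delta^*(E)\leq2\kappa_1$.
\end{theorem}

The proof combines two constraints. The first involves all $n$ agents. It shows that any two objects are owned almost entirely by three agents, unless they make up almost the whole endowment of one agent. The second involves four agents and three objects, and rules out the patterns of shared ownership that survive the first. In each, the slack $\delta$ is charged to a bounded number of agents at a time, which keeps the constants independent of $n$. We have not tried to optimize them.

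\begin{corollary}\label{cor:tight}
Let $n\geq4$.
\begin{enumerate}[(i)]
\item If $\kappa_3\geq\kappa_1/K$ for some $K\geq1$, then $\kappa_1/(603K)\leq\delta^*(E)\leq2\kappa_1$.
\item If every object has at most $k$ owners, where $k\geq2$, then $\kappa_1/(300(k-1))\leq\delta^*(E)\leq2\kappa_1$.
\end{enumerate}
\end{corollary}

Part (i) is immediate, and part (ii) follows from $\kappa(x)\leq(k-1)\sigma(x)$. The next two examples show why the theorem has two parts.

\begin{example}\label{ex:pair}
Let $n\geq4$. Two agents exchange their objects with probability $p\in(0,1/2)$, and everyone else owns an object outright. Here $\kappa_3=0$ and $\sigma=\kappa_1=p$. Lemma \ref{lem:cons}(i) in the Appendix gives a better constant than the theorem:
\[
p/3\leq\delta^*(E)\leq p .
\]
Thus a single shared pair of objects is enough, however many other agents there are. \hfill$\square$
\end{example}

\begin{example}\label{ex:spread}
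Let $n\geq4$. With probability $1-t$ each agent keeps her own object, and with probability $t$ the objects are permuted uniformly at random. Now $\sigma=t/n$ vanishes as the market grows, but $\kappa_1=\kappa_3=t(1-1/n)$. Hence $\delta^*(E)$ is of order $t$, uniformly in $n$. For the uniform endowment ($t=1$), inequality \eqref{eq:pairs} in the Appendix gives
\[
\delta^*(E)\geq\frac12-\frac2n+\frac1{n(n-1)} .
\]
\hfill$\square$
\end{example}

\begin{remark}
The proof of Theorem \ref{thm:main} uses strategy-proofness only at ranks $1$, $2$, $3$, and $n-2$. Parts (i) and (ii) therefore hold when agents manipulate only with respect to these upper contour sets.
\end{remark}

\subsection{Results under exact individual rationality}

\begin{corollary}\label{cor:exact}
For an endowment $E$, the following are equivalent.
\begin{enumerate}[(i)]
\item Some PAR on $\mathcal P$ is SD-Pareto efficient, SD-individually rational, and SD-strategy-proof.
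\item Some PAR on $\mathcal P$ is SD-pair efficient, SD-individually rational, and SD-strategy-proof.
\item Either $n\leq3$ or $E$ is deterministic.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (i) implies (ii). If (ii) holds and $n\geq4$, Theorem \ref{thm:main} with $\delta=0$ gives $\sigma=0$, so (iii) holds. Proposition \ref{prop:ttc} shows that (iii) implies (i).
\end{proof}

\begin{remark}
By Proposition \ref{prop:ttc}(ii), no lower bound of this kind holds for ex post efficiency. For existence, the decisive distinction is between ex post efficiency and SD-efficiency. The distinction between pairs and larger groups does not matter.
\end{remark}

\section{Results under SD-top-two-strategy-proofness}\label{sec:top}

We now weaken the incentive constraints and shrink the domain. The following condition is taken from \citet{sen2011} and \citet{donthu2025}.

\begin{definition}
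A domain is a \textbf{Free Triple at the Top (FTT)} domain if it contains a preference $abc\cdots$ for all distinct $a,b,c\in X$.
\end{definition}

\begin{theorem}\label{thm:ftt}
Let $n\geq4$, let $E_{ix}=1/n$ for all $i$ and $x$, and let $\mathcal D$ be an FTT domain. Then no PAR on $\mathcal D$ is SD-pair efficient, SD-individually rational, and SD-top-two-strategy-proof.
\end{theorem}

The proof needs only three preferences, $abc\cdots$, $bac\cdots$, and $acb\cdots$, whose lower ranks may be arbitrary.

\begin{remark}
The constraint at rank 2 cannot be dropped. The Probabilistic Serial rule is SD-Pareto efficient and SD-envy-free \citep{bogomolnaia2001}, and SD-envy-freeness implies SD-individual rationality for the uniform endowment. The rule is also swap monotonic and upper invariant \citep{mennle2021}. That is, when an agent swaps two adjacent objects in her report, her probability of the object that moves up does not fall, and her probabilities of the objects above both are unchanged. Starting from any misreport, she can therefore move her best object to the top and then restore the rest of her preference without lowering its probability. So the rule is SD-top-strategy-proof on every domain.
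\end{remark}

\section{Future Directions}\label{sec:future}

Theorem \ref{thm:main} leaves one case undetermined: $\kappa_1$ may be much larger than both $\sigma$ and $\kappa_3$. This happens when one or two objects are far from having a sole owner, their minority shares are spread thinly over many agents, and all other objects are almost owned outright. Corollary \ref{cor:tight}(ii) then gives only $\delta^*(E)\geq\kappa_1/(300(n-1))$. We do not know whether rounding is within a constant factor of optimal in this case.

Two further questions remain. We do not know whether Theorem \ref{thm:ftt} extends from the uniform endowment to every non-deterministic one. It would also be useful to have a counterpart of Theorem \ref{thm:main} in which individual rationality is exact and strategy-proofness is approximate. Our first constraint sums over exponentially many profiles, so it does not yield such a bound independently of $n$.

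\appendix

\section{Proof of Theorem \ref{thm:main}}

Efficiency and strategy-proofness enter both appendices only through the following two facts.

\begin{description}
\item[(No swap)] In an SD-pair efficient assignment, there cannot be an agent who holds $y$ and strictly prefers $x$, together with an agent who holds $x$ and strictly prefers $y$. Otherwise, exchanging a small amount would benefit both.
\item[(Invariance)] Let $U$ be an upper contour set of both $P_i$ and $P_i'$, and let $\varphi$ be strategy-proof at rank $|U|$. Then $\varphi_{iU}(P_i,P_{-i})=\varphi_{iU}(P_i',P_{-i})$. This follows by applying the incentive constraint in both directions.
\end{description}

In this appendix, $n\geq4$ and $\varphi$ is an SD-pair efficient, SD-strategy-proof, and $\delta$-individually rational PAR on $\mathcal P$.

\subsection{A constraint on pairs of objects}

\begin{lemma}\label{lem:identity}
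Let $c,d$ be distinct objects and put $W_i=E_{i,cd}$. Then
\begin{equation}\label{eq:pairs}
\sum_{i<j}\,(W_i+W_j-1+2\delta)_+\ \geq\ 1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $Y=X\setminus\{c,d\}$ and choose $a\in Y$. List the objects of $R=Y\setminus\{a\}$ in a fixed order, and consider the preferences
\[
P^+\equiv a\,R\,c\,d,\qquad P^-\equiv R\,a\,c\,d,\qquad P^0\equiv a\,c\,d\,R .
\]
For $S\subseteq N$, let $P^S$ be the profile in which the agents in $S$ report $P^+$ and the others report $P^-$. Put
\[
w_i(S)=\varphi_{i,cd}(P^S),\qquad f(S)=\sum_{i\in S}\varphi_{ia}(P^S).
\]
Then $\sum_{i\in N}w_i(S)=2$. The set $Y$ is an upper contour set of both $P^+$ and $P^-$. So $w_i(S)\leq W_i+\delta$, and by (Invariance), $w_i(S)$ does not depend on whether $i\in S$.

By (No swap), either no agent outside $S$ holds $a$, or no agent in $S$ holds an object of $R$. In the first case $f(S)=1$. In the second, $f(S)=\sum_{i\in S}(1-w_i(S))$. Both quantities are always upper bounds on $f(S)$, so $f(S)$ is their minimum. Hence
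\begin{equation}\label{eq:f}
1-f(S)=\Big(1-|S|+\sum_{i\in S}w_i(S)\Big)_+ .
\end{equation}

Fix an agent $j$. For $S\ni j$, let $Q^S$ be obtained from $P^S$ by changing $j$'s report to $P^0$. At $Q^S$, agent $j$ holds no object of $R$. Indeed, if she did, (No swap) would prevent every other agent from holding $c$ or $d$, and $j$ would receive two units. Using (Invariance) for $\{a\}$, we get
\[
\varphi_{ja}(P^S)=\varphi_{ja}(Q^S)=\varphi_{jY}(Q^S)=n-2-\sum_{i\neq j}\varphi_{iY}(Q^S).
\]
By (Invariance) for $Y$, the term $\varphi_{iY}(Q^S)$ does not depend on whether $i\in S$. So its alternating sum over the sets $S\ni j$ is zero, as is that of the constant. Therefore
\[
\sum_{S\ni j}(-1)^{|S|}\varphi_{ja}(P^S)=0 .
\]
Summing over $j$ gives $\sum_S(-1)^{|S|}f(S)=0$, and hence $\sum_S(-1)^{|S|}(1-f(S))=0$.

We evaluate the last sum with \eqref{eq:f}. The empty set contributes $1$. The singletons contribute $-\sum_iw_i(\{i\})=-\sum_iw_i(\emptyset)=-2$. Sets with at least three members contribute nothing, because $\sum_{i\in S}w_i(S)\leq2$. It follows that
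\[
\sum_{i<j}\big(w_i(\{i,j\})+w_j(\{i,j\})-1\big)_+=1 .
\]
The bound $w_i(S)\leq W_i+\delta$ now gives \eqref{eq:pairs}.
\end{proof}

Call a pair of objects $\{x,y\}$ a \emph{star} if some agent $i$, its \emph{center}, has $E_{i,xy}\geq1-7\delta$. Call it a \emph{triangle} if some set $T$ of three agents, its \emph{base}, has $\sum_{i\in T}E_{i,xy}\geq2-3\delta$. A pair may be both.

\begin{lemma}\label{lem:dichotomy}
Every pair of objects is a star or a triangle.
\end{lemma}

\begin{proof}
Fix the pair and number the agents so that $1\geq W_1\geq\cdots\geq W_n$, where $\sum_iW_i=2$. Put
\[
\varepsilon=2\delta,\qquad s=1-W_1,\qquad t=\sum_{k\geq4}W_k,\qquad y_{ij}=W_i+W_j-1+\varepsilon .
\]
Suppose the pair is neither a star nor a triangle, so that $s>7\varepsilon/2$ and $t>3\varepsilon/2$. We show that $\Phi=\sum_{i<j}(y_{ij})_+<1$, contradicting Lemma \ref{lem:identity}.

\emph{Case 1: $y_{23}\leq0$.} Only the terms $y_{1k}=W_k-s+\varepsilon$ can be positive. If at most one is, then $\Phi\leq(1-2s+\varepsilon)_+<1$. If at least two are, then $\sum_{k\geq2}W_k=1+s$ gives $\Phi\leq1+s-2(s-\varepsilon)<1$.

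\emph{Case 2: $y_{23}>0$ and $y_{14}\leq0$.} The positive terms are exactly $y_{12}$, $y_{13}$, and $y_{23}$. So $\Phi=2(2-t)-3+3\varepsilon<1$.

\emph{Case 3: $y_{23}>0$ and $y_{14}>0$.} We have $y_{14}+y_{23}=2\varepsilon-\sum_{k\geq5}W_k$. Thus each $k\geq5$ has $W_k<2\varepsilon$, so $y_{1k}<3\varepsilon-s<0$, and no positive term involves $k$. Also $y_{14}+y_{23}\leq2\varepsilon$ and $y_{34}\leq y_{24}\leq\min\{y_{14},y_{23}\}\leq\varepsilon$. Finally, $y_{12}$ and $y_{13}$ are positive, and $y_{14}>0$ means $W_4>s-\varepsilon$. Hence
\[
y_{12}+y_{13}=2W_1+W_2+W_3-2+2\varepsilon\leq W_1-W_4+2\varepsilon<1-2s+3\varepsilon .
\]
Altogether, $\Phi<1-2s+7\varepsilon<1$.
\end{proof}

We record two consequences of the definitions. If $\{x,y\}$ is a star with center $i$, then $E_{iy}\leq1-\kappa(y)$ gives
\begin{equation}\label{eq:star}
E_{ix}\geq\kappa(y)-7\delta,\qquad\text{while}\qquad E_{iz}\leq7\delta\ \text{ for all }z\notin\{x,y\}.
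\end{equation}
If $\{x,y\}$ is a triangle with base $T$, then $T$ owns at least $1-3\delta$ of $x$, and no single agent owns more than $1-\kappa(x)$ of it. Thus
\begin{equation}\label{eq:triangle}
\sum_{i\in T}E_{ix}\geq1-3\delta\qquad\text{and}\qquad\sigma(x)\geq\frac{\kappa(x)-3\delta}{2}.
\end{equation}
Both statements also hold with $x$ and $y$ interchanged.

\subsection{A constraint on four agents}

\begin{lemma}\label{lem:four}
Let $a,b,c$ be distinct objects and $i,j,k,l$ distinct agents. Consider the inequalities
\begin{align}
E_{k,ab}+E_{j,ab}+E_{i,abc}&>2+3\delta,\tag{$\alpha$}\\
E_{k,ab}+E_{l,ab}+E_{i,abc}&>2+3\delta,\tag{$\alpha'$}\\
E_{l,ac}+E_{i,ac}+E_{j,abc}&>2+3\delta,\tag{$\beta$}\\
E_{l,abc}+E_{i,ac}+E_{j,abc}&>2+3\delta.\tag{$\gamma$}
\end{align}
Then $(\alpha)$ and $(\beta)$ cannot both hold, and $(\alpha)$, $(\alpha')$, and $(\gamma)$ cannot all hold.
\end{lemma}

\begin{proof}
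In every profile below, the four agents rank $a,b,c$ in the first three places and the remaining objects in a fixed order. We display only the first three places. Every other agent reports a fixed preference that ranks $a,b,c$ in the last three places. No such agent holds $a$, $b$, or $c$. If one did, (No swap) would confine the four agents to these three objects, which is impossible.

\begin{claim}\label{cl:four}
Name the four agents $p,q,r,s$ in any order. Suppose that $p$ and $q$ report $bac$, $r$ reports $acb$, and $s$ reports $cab$. If $E_{p,abc}+E_{q,abc}>1+2\delta$, then $r$ receives at least $E_{r,ab}-\delta$ of $a$. The same is true with $b$ and $c$ interchanged throughout.
\end{claim}

\noindent\textbf{Proof of the claim:} By (Invariance), we may compute $r$'s probability of $a$ after changing her report to $abc$. It then suffices to show that she does not hold $b$. Suppose she does. By (No swap), neither $p$ nor $q$ holds $a$. Since $r$ does not receive all of $a$, agent $s$ holds $a$. As $s$ prefers $c$ to $a$, (No swap) implies that neither $p$ nor $q$ holds $c$. So $p$ and $q$ together receive at least $E_{p,abc}+E_{q,abc}-2\delta>1$ of $b$, which is impossible. \hfill$\square$

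\medskip
Let $Q$ be the profile
\[
k:\ bac,\qquad i:\ abc,\qquad j:\ acb,\qquad l:\ cab .
\]
By (No swap), it cannot be that $i$ holds $c$ and $j$ holds $b$ at $Q$.

Assume $(\alpha)$, and change $i$'s report in $Q$ to $bac$. Claim \ref{cl:four} applies with $(p,q,r,s)=(k,i,j,l)$, because $(\alpha)$ and $E_{j,ab}\leq1$ imply its hypothesis. So $j$ receives at least $E_{j,ab}-\delta$ of $a$. Agent $k$ receives at least $E_{k,ab}-\delta$ of $\{a,b\}$. This leaves at most $2-E_{j,ab}-E_{k,ab}+2\delta$ of $\{a,b\}$ for $i$. She receives at least $E_{i,abc}-\delta$ of $\{a,b,c\}$, which is strictly more by $(\alpha)$. Hence she holds $c$. By (Invariance) for $\{a,b\}$ and $\{a,b,c\}$, she also holds $c$ at $Q$.

Interchanging $b$ with $c$, $i$ with $j$, and $k$ with $l$ preserves $Q$ and turns $(\alpha)$ into $(\beta)$. So $(\beta)$ implies that $j$ holds $b$ at $Q$. This proves the first assertion.

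Now assume $(\alpha)$, $(\alpha')$, and $(\gamma)$, and change $j$'s report in $Q$ to $cab$. By $(\gamma)$, Claim \ref{cl:four} applies with $b$ and $c$ interchanged and $(p,q,r,s)=(j,l,i,k)$. So $i$ receives at least $E_{i,ac}-\delta$ of $a$. Agents $j$ and $l$ together receive at most $2-E_{i,ac}+\delta$ of $\{a,c\}$, and at least $E_{j,abc}+E_{l,abc}-2\delta$ of $\{a,b,c\}$. By $(\gamma)$, one of them holds $b$. This profile and the three assumed inequalities are symmetric in $j$ and $l$, so we may suppose that it is $j$. By (Invariance) for $\{a,c\}$ and $\{a,b,c\}$, agent $j$ holds $b$ at $Q$. But $(\alpha)$ implies that $i$ holds $c$ at $Q$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:cons}
\begin{enumerate}[(i)]
\item For distinct objects $a,b,c$, we have $\sigma(a)\leq\kappa(b)+\kappa(c)+3\delta$.
\item If $n=4$, then $\kappa(d)\leq6\kappa(c)+12\delta$ for distinct objects $c,d$.
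\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose not. Let $k,l$ be two largest owners of $a$, let $j$ be a largest owner of $b$, and let $i$ be a largest owner of $c$. We have $i\neq j$, since otherwise $\kappa(b)+\kappa(c)\geq1$. Also $E_{ja}\leq\kappa(b)<\sigma(a)$ and $E_{ia}\leq\kappa(c)<\sigma(a)$, so the four agents are distinct. The left sides of $(\alpha)$ and $(\beta)$ are both at least $\sigma(a)+2-\kappa(b)-\kappa(c)>2+3\delta$. This contradicts Lemma \ref{lem:four}.

(ii) Let $a,b$ be the other two objects and let $i$ be a largest owner of $c$. Put $\kappa=\kappa(c)$ and $t=\kappa+3\delta$. Name the other three agents $j,k,l$ in any order. Since the rows and columns of $E$ sum to one, the left sides of the four inequalities satisfy
\begin{align*}
(\alpha):&\quad 2-E_{l,ab}+E_{ic}\ \geq\ 2+E_{ld}-\kappa,\\
(\alpha'):&\quad 2-E_{j,ab}+E_{ic}\ \geq\ 2+E_{jd}-\kappa,\\
(\beta):&\quad 2-E_{k,ac}+E_{jb}\ \geq\ 2+E_{jb}-E_{ka}-\kappa,\\
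(\gamma):&\quad 2-E_{jd}-E_{ld}+E_{i,ac}\ \geq\ 2+E_{kd}-\kappa.
\end{align*}
By the second assertion of Lemma \ref{lem:four}, the three agents cannot all own more than $t$ of $d$. Choose the names so that $E_{jd}\leq t$.

Suppose that $\kappa(d)>6\kappa+12\delta=4t+2\kappa$. Since $E_{id}\leq\kappa$, we have $E_{kd}+E_{ld}\geq1-t-\kappa$. Each of these two entries is at most $1-\kappa(d)$, so each exceeds $3t+\kappa$. Thus $(\alpha)$ holds, whichever of the two objects is called $a$. Therefore $(\beta)$ fails for both namings, which gives $E_{jb}\leq E_{ka}+t$ and $E_{ja}\leq E_{kb}+t$. Adding these,
\[
E_{j,ab}\leq1-E_{kd}+2t<1-t-\kappa .
\]
But $E_{j,ab}=1-E_{jc}-E_{jd}\geq1-\kappa-t$, a contradiction.
\end{proof}

\subsection{Combining the two constraints}

For each object $x$, let $L(x)$ consist of two agents with the largest entries in column $x$, with ties broken arbitrarily.

\begin{lemma}\label{lem:count}
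Let $F$ be a set of at least four objects with $\kappa(x)>37\delta$ for all $x\in F$. Then every pair in $F$ is a triangle, and $\big|\bigcup_{x\in F}L(x)\big|=|F|+1$.
\end{lemma}

\begin{proof}
Let $M(x)=\{i:E_{ix}>17\delta\}$. For pairs in $F$, \eqref{eq:star} and \eqref{eq:triangle} give the following.
\begin{description}
\item[(S)] The center of a star $\{x,y\}$ belongs to $M(x)\cap M(y)$, and to no other set $M(z)$.
\item[(T)] The base of a triangle $\{x,y\}$ contains $M(x)\cup M(y)$, and each of $M(x)$ and $M(y)$ has at least two members.
\end{description}

\begin{claim}\label{cl:matching}
No two distinct stars in $F$ have an object in common.
\end{claim}

\noindent\textbf{Proof of the claim:} Suppose that $\{a,b\}$ is a star with center $j$ and $\{a,c\}$ is a star with center $i$. Let $d$ be a fourth object of $F$. By (S), we have $i\neq j$ and $i,j\in M(a)$. Moreover, $i\notin M(b)$, $j\notin M(c)$, and $i,j\notin M(d)$.

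The set $M(b)$ has a member outside $\{i,j\}$. If $\{b,d\}$ is a star, its center is such a member. Otherwise $\{b,d\}$ is a triangle, and we use $|M(b)|\geq2$ and $i\notin M(b)$. Likewise, $M(c)$ has a member outside $\{i,j\}$. Hence the sets
\[
(M(a)\cup M(b))\setminus\{i,j\}\qquad\text{and}\qquad(M(a)\cup M(c))\setminus\{i,j\}
\]
are nonempty. Suppose we could choose $k$ from the first and $l\neq k$ from the second. Then the left sides of $(\alpha)$ and $(\beta)$ would both exceed $17\delta+2(1-7\delta)=2+3\delta$, contrary to Lemma \ref{lem:four}. So both sets equal the same singleton $\{k\}$, and $k\in M(b)\cap M(c)$.

A center of $\{a,d\}$ or of $\{b,d\}$ would lie outside $\{i,j\}$, and so would be $k$. This is excluded by (S), because $k\in M(c)$. In particular, $\{a,d\}$ is a triangle. By (T), its base contains $i$, $j$, and two members of $M(d)$. These are four distinct agents, a contradiction. \hfill$\square$

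\medskip
By Claim \ref{cl:matching} and Lemma \ref{lem:dichotomy}, each object of $F$ forms a triangle with all but at most one of the other objects of $F$. In particular, $|M(x)|\geq2$ and $L(x)\subseteq M(x)$ for every $x\in F$.

\begin{claim}\label{cl:block}
For distinct $x,y,z\in F$, the pairs $\{x,z\}$ and $\{y,z\}$ cannot be triangles with the same base.
\end{claim}

\noindent\textbf{Proof of the claim:} Suppose $T$ is such a base, and let $w$ be a fourth object of $F$. By \eqref{eq:triangle}, the three agents of $T$ own at least $3-9\delta$ of $\{x,y,z\}$. So they own at most $9\delta$ of $w$, and $M(w)\cap T=\emptyset$. Now $w$ forms a triangle with $x$ or with $y$, say with $x$. Its base contains the disjoint sets $M(w)$ and $M(x)\subseteq T$, each with at least two members. This is a contradiction. \hfill$\square$

\medskip
Suppose that $\{x,y\}\subseteq F$ is a star with center $k$, and take a third object $z\in F$. By Claim \ref{cl:matching}, both $\{x,z\}$ and $\{y,z\}$ are triangles. Both bases contain $M(z)\cup\{k\}$, which has at least three members because $k\notin M(z)$. So the bases coincide, contrary to Claim \ref{cl:block}. Therefore every pair in $F$ is a triangle. By (T), the sets $L(x)$, $x\in F$, intersect pairwise.

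These sets are also distinct. Suppose that $L(x)=L(y)$ with $x\neq y$. If some $z\in F$ has $L(z)\neq L(x)$, then both $\{x,z\}$ and $\{y,z\}$ have base $L(x)\cup L(z)$, contrary to Claim \ref{cl:block}. Otherwise, all objects of $F$ have the same two largest owners. By \eqref{eq:triangle}, these two agents own at least $\frac23(1-3\delta)$ of each object of $F$. Thus $\frac83(1-3\delta)\leq2$, that is, $\delta\geq1/12$. This contradicts $37\delta<\kappa(x)\leq1$.

Four or more distinct, pairwise intersecting two-element sets have a common element. Their union therefore has $|F|+1$ members.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Suppose that $\sigma>300\delta$, and let $a$ be an object with $\sigma(a)=\sigma$. Then $\kappa(a)\geq\sigma>0$.

If $\kappa(x)>\sigma/8$ for every object $x$, then $\kappa(x)>37\delta$ for every $x$. Lemma \ref{lem:count} with $F=X$ then produces $n+1$ agents, which is absurd. So some object $z\neq a$ has $\kappa(z)\leq\sigma/8$.

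If $n=4$, Lemma \ref{lem:cons}(ii) gives $\sigma\leq\kappa(a)\leq3\sigma/4+12\delta$. Thus $\sigma\leq48\delta$, a contradiction.

Let $n\geq5$ and put $F=X\setminus\{z\}$. By Lemma \ref{lem:cons}(i), every $x\in F\setminus\{a\}$ has $\kappa(x)\geq\sigma-\sigma/8-3\delta>\sigma/2$, and $\kappa(a)>\sigma/2$ as well. So Lemma \ref{lem:count} applies, and the sets $L(x)$, $x\in F$, cover all $n$ agents. By \eqref{eq:triangle}, every agent then owns at least $(\sigma/2-3\delta)/2>\sigma/8$ of some object other than $z$. But a largest owner of $z$ owns at most $\kappa(z)\leq\sigma/8$ of all other objects together. This contradiction proves (i).

(ii) Suppose that three distinct objects $x,y,z$ each have $\kappa(\cdot)>603\delta$. No two of them form a triangle, since \eqref{eq:triangle} would give $\sigma>300\delta$, contrary to (i). So $\{x,y\}$ and $\{x,z\}$ are stars. By \eqref{eq:star}, each of their centers owns more than $596\delta$ of $x$. Since $\sigma\leq300\delta$, at most one agent does so, and the two centers are the same agent $i$. As the center of $\{x,y\}$, she has $E_{iz}\leq7\delta$. As the center of $\{x,z\}$, she has $E_{iz}\geq\kappa(x)-7\delta>596\delta$. This contradiction proves (ii).

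The bounds on $\delta^*(E)$ follow from (i), (ii), and Proposition \ref{prop:ttc}(i).
\end{proof}

\section{Proof of Theorem \ref{thm:ftt}}

\begin{proof}
Suppose that $\varphi$ has the three properties. Fix preferences $abc\cdots$, $bac\cdots$, and $acb\cdots$ in $\mathcal D$. For disjoint $J,B\subseteq N$, let $(J,B)$ denote the profile in which the agents in $J$ report $acb\cdots$, those in $B$ report $bac\cdots$, and the rest report $abc\cdots$. At each such profile, SD-individual rationality gives every agent at least, and hence exactly, $3/n$ of $\{a,b,c\}$. Put
\[
v(J,B)=\sum_{i\in B}\varphi_{ia}(J,B),\qquad G(t)=\Big(\frac{2t}{n}-1\Big)_+ .
\]

\begin{claim}\label{cl:G}
If $|J|\leq1$, then $v(J,B)=G(|B|)$.
\end{claim}

\noindent\textbf{Proof of the claim:} The agents in $B$ receive at least $2|B|/n$ of $\{a,b\}$ and at most one unit of $b$. So $v(J,B)\geq G(|B|)$. For the reverse inequality we may assume $v(J,B)>0$. By (No swap), no agent outside $B$ then holds $b$.

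If $J=\emptyset$, every agent receives exactly $2/n$ of $\{a,b\}$. The agents in $B$ receive all of $b$, so $v(\emptyset,B)=2|B|/n-1\leq G(|B|)$.

Let $J=\{j\}$, and let $r=n-|B|-1$ be the number of agents outside $J\cup B$. At $(\emptyset,B)$, each of these $r$ agents receives at most $2/n$ of $a$, and the agents in $B$ receive $G(|B|)$ of $a$. By (Invariance) for $\{a\}$,
\[
\varphi_{ja}(J,B)=\varphi_{ja}(\emptyset,B)\geq1-G(|B|)-\frac{2r}{n}.
\]
At $(J,B)$, each of the $r$ agents receives at least $2/n$ of $\{a,b\}$ and none of $b$. Hence $v(J,B)\leq1-\varphi_{ja}(J,B)-2r/n\leq G(|B|)$. \hfill$\square$

\begin{claim}\label{cl:alt}
If $|J|\leq2$, then $\displaystyle\sum_{B\subseteq N\setminus J}(-1)^{|B|}\sum_{j\in J}\varphi_{ja}(J,B)=0$.
\end{claim}

\noindent\textbf{Proof of the claim:} First, no agent in $J$ holds $b$. If one did, (No swap) would prevent all agents outside $J$ from holding $c$, so $J$ would receive the whole of $c$. But each agent in $J$ receives at least $1/n$ of $a$, and so at most $2/n$ of $\{b,c\}$. Since one of them holds $b$, they receive strictly less than $4/n\leq1$ of $c$ in total, a contradiction. It follows that
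\[
\sum_{j\in J}\varphi_{ja}(J,B)=2-\sum_{i\notin J}\varphi_{i,ab}(J,B).
\]
By (Invariance) for $\{a,b\}$, the term for $i$ does not depend on whether $i\in B$. So the alternating sum of every term on the right is zero. \hfill$\square$

\medskip
Let $k\in\{0,1\}$ and $|J|=k$. Since all of $a$ is assigned, Claim \ref{cl:G} and (Invariance) for $\{a\}$ give
\[
1-G(|B|)=\sum_{j\in J}\varphi_{ja}(J,B)+\sum_{i\notin J\cup B}\varphi_{ia}(J\cup\{i\},B).
\]
Multiply by $(-1)^{|B|}$, and sum over all $J$ of size $k$ and all $B\subseteq N\setminus J$. The first term on the right contributes zero by Claim \ref{cl:alt}. Writing $J'=J\cup\{i\}$, the second contributes
\[
\sum_{|J'|=k+1}\ \sum_{B\subseteq N\setminus J'}(-1)^{|B|}\sum_{i\in J'}\varphi_{ia}(J',B),
\]
which is also zero by Claim \ref{cl:alt}. The alternating sum of the constant $1$ vanishes as well. Therefore
\begin{equation}\label{eq:D}
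D_m:=\sum_{t=0}^m(-1)^t\binom mtG(t)=0\qquad\text{for both }m=n\text{ and }m=n-1 .
\end{equation}

Let $H(t)=G(t)-2G(t+1)+G(t+2)$. Applying Pascal's rule twice gives
\[
D_m=\sum_{t=0}^{m-2}(-1)^t\binom{m-2}{t}H(t).
\]
If $n=2h$, then $H(h-1)=1/h$ and $H$ vanishes at all other integers. So
\[
D_n=\frac{(-1)^{h-1}}{h}\binom{2h-2}{h-1}\neq0 .
\]
If $n=2h+1$, then $H(h-1)=H(h)=1/n$ and $H$ vanishes at all other integers. So
\[
D_{n-1}=\frac{(-1)^{h-1}}{n}\left[\binom{2h-2}{h-1}-\binom{2h-2}{h}\right]\neq0 .
\]
In either case \eqref{eq:D} fails, and the theorem follows.
\end{proof}

\end{document}
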